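\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Edge Connectivity and Envy in Graphical Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the edges of a graph are divided into one connected piece per agent, envy by a factor close to $2$ can be unavoidable.
The standard examples are stars, in which every edge is a bridge.
We ask whether redundancy in the graph reduces envy, for agents with additive valuations who may share vertices.
If the valuations are identical, it does: the best envy factor that can be guaranteed for all $\lambda$-edge-connected graphs and all numbers of agents is $1+\Theta(1/\lambda)$, and a factor of this order is achievable in polynomial time.
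A factor of $3/2$ is already achievable on graphs with a spanning closed trail, and is optimal for that class.
If the valuations may differ, no amount of edge connectivity guarantees an envy factor below $2$.
Nevertheless, proportionality can still be approximated within a factor of $1+O(1/\sqrt{\lambda})$.
\end{abstract}

\section{Introduction}

In cake cutting, a divisible resource is to be split among $n$ agents, each with her own view of which parts are valuable \citep{RobertsonWe98}.
An allocation is \emph{proportional} if every agent obtains at least a $1/n$ fraction of her total value, and \emph{envy-free} if no agent prefers the piece of another.
For a cake shaped like an interval, both properties can be achieved with connected pieces \citep{DubinsSp61,Stromquist80}.

To capture resources such as road and cable networks, \citet{BeiSu21} let the cake consist of the edges of a connected graph.
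Connected pieces then come at a price.
These authors showed that the optimal approximation of proportionality is $2-1/n$.
\citet{YuenSu24} went on to study envy.
Among other results, they proved that agents with identical valuations can be given connected pieces whose values differ by a factor of at most $2+\epsilon$, and they noted that no factor below $2$ works for all $n$.

Both lower bounds come from a star with $2n-1$ edges of equal value.
A star falls apart when any one edge is removed, whereas road and cable networks are usually designed to survive several failures.
It is therefore natural to ask:
\begin{quote}
\emph{Does redundancy reduce envy? How fairly can a $\lambda$-edge-connected cake be divided into connected pieces, when $\lambda$ is fixed and the number of agents is arbitrary?}
\end{quote}
For two agents, $\lambda=2$ already guarantees an envy-free allocation \citep[Theorem~4.5]{BeiSu21}.
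With many agents, however, a piece may be no larger than an edge or two, and it is unclear whether the existence of alternative routes is of any use.
We will see that the answer depends on whether the agents agree.

\subsection{Our Results}

We work in the model of \citet{YuenSu24}: valuations are additive, the whole cake is allocated, every agent receives a connected piece, and pieces may share vertices.
An allocation is \emph{$\alpha$-EF} if no agent values another piece at more than $\alpha$ times her own, and \emph{$\alpha$-proportional} if every agent obtains at least a $1/(\alpha n)$ fraction of her total value.

Section~\ref{sec:arbitrary} concerns arbitrary valuations.
For every $\lambda$, we exhibit a $\lambda$-edge-connected cake with no $\alpha$-EF allocation for any $\alpha<2$.
The agents in this instance agree on the value of every edge, and differ only in where they place that value within the edge.
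The obstruction is specific to envy: every $\lambda$-edge-connected cake has a $(1+O(1/\sqrt\lambda))$-proportional allocation, and the factor improves to $1+O(1/\lambda)$ when $n\ge\lambda\ln\lambda$.

Section~\ref{sec:identical} concerns identical valuations.
We first show that a $3/2$-EF allocation exists whenever the graph has a closed trail through all vertices, and that $3/2$ is optimal for this class.
The class includes all Hamiltonian graphs and all $4$-edge-connected graphs.
Our main result is a polynomial-time algorithm that finds a $(1+O(1/\lambda))$-EF allocation of any $\lambda$-edge-connected cake.
The hidden constant is large, but it depends on neither the graph nor the number of agents.
Since no factor below $1+1/\lambda$ can be guaranteed, the rate is optimal.
Table~\ref{tab:summary} collects these bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{l|ll}
\textbf{Valuations} & \textbf{Envy-freeness} & \textbf{Proportionality} \\ \hline
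\rule{0cm}{3ex}Arbitrary & at least $2$ (Thm.~\ref{thm:two}) & $1+O(1/\sqrt\lambda)$ (Thm.~\ref{thm:prop}) \\
\rule{0cm}{3ex}Identical & $1+\Theta(1/\lambda)$ (Prop.~\ref{prop:lower}, Thm.~\ref{thm:main}) & $1+\Theta(1/\lambda)$ (Prop.~\ref{prop:lower}, Thm.~\ref{thm:main}) \\
& at most $3/2$ if $\lambda\ge4$ (Thm.~\ref{thm:threehalves}) &
\end{tabular}
\caption{The best factors that can be guaranteed for all $\lambda$-edge-connected graphs and all numbers of agents.}\label{tab:summary}
\end{table}

\subsection{Further Related Work}

\citet{YuenSu24} also proved additive envy bounds for general graphs and a factor of $3+\epsilon$ for stars, both for arbitrary valuations.
In addition, they transferred guarantees from the interval cake by rearranging the graph into a path, at the cost of giving each agent several pieces.
We instead rearrange the graph into a trail with parts hanging from it, which keeps the pieces connected but restricts where we may cut.
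Other work on graphical cakes forbids the sharing of points, and addresses exact envy-freeness \citep{IgarashiZw24} or maximin shares \citep{ElkindSeSu21,BeiHuSu26}.

Graph theory offers several results in which high connectivity leads to balanced partitions.
The theorem of \citet{Gyori78} and \citet{Lovasz77} splits the vertices of a $k$-connected graph into $k$ connected parts of prescribed sizes, so the connectivity must grow with the number of parts.
Closest to our setting, \citet{JungerRePu85} showed that for every $s$, the edges of a $4$-edge-connected graph can be split into connected parts with $s$ edges each, except for one possibly smaller part.
Sufficiently high edge connectivity even permits decompositions into paths of a given length, subject to divisibility \citep{BotlerMoOsWa17}.
These theorems count indivisible edges of equal weight.
They do not cover edges of widely varying values that may be comparable to a whole piece, and Proposition~\ref{prop:lower} shows that exact balance can fail in our setting for every $\lambda$.

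\section{Preliminaries}\label{sec:prelim}

The cake is a connected graph $G$ with $m\ge1$ edges, each a copy of $[0,1]$.
Parallel edges are allowed, but loops are not.
The graph is \emph{$\lambda$-edge-connected} if it stays connected after the removal of fewer than $\lambda$ edges.
A \emph{share} is a connected finite union of closed intervals of edges, and we call shares \emph{disjoint} if they have finitely many points in common.
Each of the $n\ge2$ agents has a valuation $\mu_i$, which is an atomless probability measure on $G$.
An \emph{allocation} $(A_1,\dots,A_n)$ consists of pairwise disjoint shares that cover $G$.
For $\alpha\ge1$, it is
\begin{itemize}
\item \emph{$\alpha$-EF} if $\mu_i(A_j)\le\alpha\,\mu_i(A_i)$ for all agents $i,j$, and
\item \emph{$\alpha$-proportional} if $\mu_i(A_i)\ge1/(\alpha n)$ for all agents $i$.
\end{itemize}
Summing over $j$ shows that the first property implies the second.
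Algorithms access valuations through the cut and evaluation queries of \citet{RobertsonWe98}.

A \emph{trail} is a walk that traverses no part of an edge twice; it may begin and end inside edges.
A \emph{point of a trail} always refers to one particular visit.
Cutting a trail at some of its points produces disjoint shares.
A \emph{tour} is a closed trail that visits every vertex, though not necessarily every edge.

We use edge connectivity only through the theorem of \citet{NashWilliams61} and \citet{Tutte61}, which states that a $2k$-edge-connected graph has $k$ edge-disjoint spanning trees.
Such trees can be found in polynomial time \citep{Edmonds65}.
A standard argument \citep{Jaeger79} turns them into tours.

\begin{lem}\label{lem:tours}
Given edge-disjoint spanning trees $T_1,\dots,T_{2k}$ of $G$, one can find in polynomial time $k$ edge-disjoint tours that together contain all edges outside $T_{2k}$.
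\end{lem}

\begin{proof}
Let $F$ be a set of edges disjoint from a spanning tree $T$.
For each edge of $F$, take the path in $T$ between its endpoints.
Adding the symmetric difference of these paths to $F$ makes all degrees even.
For each $j<k$, apply this with $F=T_{2j-1}$ and $T=T_{2j}$.
Then apply it with $T=T_{2k}$ and with $F$ consisting of all unused edges outside $T_{2k}$, a set that includes $T_{2k-1}$.
Each resulting subgraph is connected and spanning and has even degrees, so its edges form a tour.
\end{proof}

Our lower bounds rely on a count that \citet[Theorem~3.3]{BeiSu21} used at the center of a star.
Call a share \emph{confined} if it is contained in a single edge.

\begin{lem}\label{lem:confined}
If $G$ has $\omega$ vertices of odd degree, then at most $m-\omega/2$ shares of any allocation are not confined.
\end{lem}

\begin{proof}
A share that is not confined passes from one edge to another at some vertex $v$.
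It thus contains nondegenerate intervals starting at $v$ in two different edges.
Each edge at $v$ provides such an interval to at most one share.
Hence the number of these shares is at most $\sum_v\lfloor\deg(v)/2\rfloor=m-\omega/2$.
\end{proof}

For odd $d\ge3$ and even $\nu>d$, let $G_{d,\nu}$ be the graph obtained by placing $\nu$ vertices around a circle, and joining each to the $(d-1)/2$ nearest vertices on either side and to the opposite vertex.
This graph is $d$-regular and Hamiltonian, and it is $d$-edge-connected \citep{Harary62}.

\section{Arbitrary Valuations}\label{sec:arbitrary}

We begin with agents who may disagree.
For them, envy-freeness and proportionality respond differently to edge connectivity.

\subsection{Envy-Freeness}

If $G$ has at most two vertices of odd degree, then a single trail covers it, and the theorem of \citet{Stromquist80} gives an envy-free allocation.
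We show that about $4\sqrt m$ vertices of odd degree force an envy factor of $2$, whatever the rest of the structure.
By Lemma~\ref{lem:confined}, many agents must be confined.
We choose the valuations so that protecting a confined agent from envy takes many cuts, and no cut protects two agents.

\begin{thm}\label{thm:two}
Let $G$ have $m$ edges and $\omega$ vertices of odd degree, and suppose that $p=\lfloor\omega/4\rfloor$ satisfies $p(p-1)>m$.
Then there are valuations for $n=m-\omega/2+p$ agents under which no allocation is $\alpha$-EF for any $\alpha<2$.
In particular, for every $\lambda$ there is such an instance with a Hamiltonian $\lambda$-edge-connected graph and $O(\lambda^2)$ agents.
\end{thm}

\begin{proof}
Divide every edge into $n$ segments of equal length.
Agent $i$ has value $1/m$ for the $i$th segment of each edge, spread uniformly, and no value elsewhere.
Suppose that some allocation is $\alpha$-EF with $\alpha<2$, and let $c$ be the number of confined shares.
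Lemma~\ref{lem:confined} gives $c\ge p$.

Each edge is tiled by the nondegenerate components of its intersections with the shares.
Call a point where two of these intervals meet a \emph{breakpoint}.
At most two of the intervals contain an endpoint of the edge.
Since shares are connected, each of the others is an entire confined share.
It follows that there are at most $m+c$ breakpoints in total.

An agent with a confined share has value at most $1/m$, so no share can contain two of her $m$ segments.
Consequently, at least $m-n=\omega/2-p\ge p$ of her segments are contained in no single share, and each of these has a breakpoint in its interior.
The interiors of all segments are disjoint, so $cp\le m+c$.
This yields $p(p-1)\le c(p-1)\le m$, a contradiction.

For the last claim, take $G_{d,8d+8}$, where $d$ is the smallest odd integer with $d\ge\max\{\lambda,3\}$.
Here $p=2d+2$ and $m=2d(2d+2)<p(p-1)$, while $n\le m$.
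\end{proof}

\subsection{Proportionality}

For proportionality, we split the cake into one tour and some leftover edges, and run the moving-knife procedure of \citet{DubinsSp61} on each part, as one would for a cake made of separate intervals \citep[see][]{SegalHalevi21}.
Some value may be wasted on each leftover edge.
To keep the waste small for all agents at once, we choose these edges from a random spanning tree.

We need the following result of \citet{ChekuriVoZe10}.
For any convex combination $x$ of spanning trees, there is a random spanning tree $T$ that contains each edge $e$ with probability $x_e$ and obeys the Chernoff upper-tail bound.
In particular, for all edge weights $a(e)\in[0,1]$ and all $y\ge\beta>0$ with $\beta\ge\mathbb{E}[a(T)]$, where $a(T)=\sum_{e\in T}a(e)$,
\begin{equation}\label{eq:chernoff}
\Pr[a(T)\ge y]\le(\mathrm{e}\beta/y)^y.
\end{equation}

\begin{thm}\label{thm:prop}
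Every instance with a $\lambda$-edge-connected graph has a $(1+22/\sqrt\lambda)$-proportional allocation.
If $n\ge\lambda\ln\lambda$, it also has a $(1+60/\lambda)$-proportional allocation.
\end{thm}

\begin{proof}
Let $\epsilon$ be $22/\sqrt\lambda$ or $60/\lambda$, according to the claim.
A $2$-proportional allocation always exists \citep[Theorem~3.1]{BeiSu21}, so we may assume that $\epsilon\le1$, and hence $\lambda\ge60$.
Put $\theta=1/((1+\epsilon)n)$ and $a_i(e)=\min\{1,\mu_i(e)/\theta\}$.

Take $\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees and set one of them, $T_0$, aside.
Let $x$ be the average of the others, and draw $T$ as above.
Since $x_e\le4/\lambda$, we have $\mathbb{E}[a_i(T)]\le4/(\lambda\theta)\le8n/\lambda$.
By \eqref{eq:chernoff}, the probability that $a_i(T)\ge\epsilon n$ for some $i$ is at most $n\,(22/(\epsilon\lambda))^{\epsilon n}$.
We claim that some outcome satisfies $a_i(T)\le\epsilon n$ for all $i$.
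\begin{itemize}
\item If $\epsilon=60/\lambda$ and $n\ge\lambda\ln\lambda$, then $n/\ln n\ge\lambda/2$, so the probability is at most $n\exp(-60n/\lambda)<1$.
\item If $\epsilon=22/\sqrt\lambda$ and $z=n/\sqrt\lambda\ge1$, the probability is at most $z\lambda^{1/2-11z}<1$.
\item If $\epsilon=22/\sqrt\lambda$ and $n<\sqrt\lambda$, then $\mathbb{E}[\sum_ia_i(T)]\le8n^2/\lambda\le\epsilon n$.
\end{itemize}

Fix such a tree $T$.
Lemma~\ref{lem:tours}, applied to $T_0$ and $T$, splits the cake into a family $\mathcal P$ of trails: one tour and some single edges of $T$.
Let $\Phi_i=\sum_{P\in\mathcal P}\lfloor\mu_i(P)/\theta\rfloor$.
Rounding loses less than $1$ on the tour and at most $a_i(e)$ on a single edge $e$.
Thus $\Phi_i>(1+\epsilon)n-\epsilon n-1$, that is, $\Phi_i\ge n$.

While agents remain, choose a trail of $\mathcal P$ that some remaining agent values at least $\theta$.
Remove the shortest prefix that is worth $\theta$ to a remaining agent, and give it to her.
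This lowers $\Phi_i$ by at most $1$ for every other remaining agent $i$, so all agents are served.
Finally, append each unallocated component to a share that it touches.
\end{proof}

\section{Identical Valuations}\label{sec:identical}

From now on, all agents have the same valuation $\mu$.
We start by identifying what can be hoped for.

\begin{prop}\label{prop:lower}
Let $\lambda\ge2$, $k=\lfloor\lambda/2\rfloor$, and $1\le\alpha<1+\frac1{2k}$.
There are instances with a Hamiltonian $\lambda$-edge-connected graph, identical valuations, and arbitrarily many agents, in which no allocation is $\alpha$-proportional, and hence none is $\alpha$-EF.
\end{prop}

\begin{proof}
Give each edge of $G_{2k+1,\nu}$ value $1/m$, and let $n=k\nu+1$.
By Lemma~\ref{lem:confined}, some share is worth at most $1/m$.
As $\nu$ grows, $m/n=\frac{(2k+1)\nu}{2k\nu+2}$ tends to $1+\frac1{2k}$.
\end{proof}

This also shows that the second bound in Theorem~\ref{thm:prop} has the optimal order.

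Both of our upper bounds cut the cake along a trail from which the other parts hang.
For unweighted edges, this idea is familiar from work on line graphs \citep{HararyNa65}.
A \emph{caterpillar} consists of a trail, called the \emph{spine}, and finitely many shares, called \emph{legs}, all pairwise disjoint.
Each leg is attached at a point of the spine that it contains.
Walk along the spine and collect each leg, in one go, at the point where it is attached.
The value collected so far is the current \emph{position}.
Positions range over $[0,L]$, where $L$ is the value of the caterpillar, and each leg occupies an interval of positions.

A position is \emph{admissible} if it is not in the interior of the interval of a leg.
Cutting at admissible positions $0=x_0<\dots<x_q=L$ yields shares of values $x_j-x_{j-1}$, because each part consists of a subtrail of the spine (possibly one point) and legs attached to it.
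If the spine is closed, we may also read the caterpillar \emph{cyclically}, with positions taken modulo $L$.

\subsection{\texorpdfstring{$3/2$}{3/2}-EF}

Suppose that $G$ has a tour, and call the edges outside it \emph{chords}.
Given a target value $t$, we can remove shares of value $t$ from the middle of each chord until both ends are worth at most $t/2$.
With these ends as legs, the tour can be cut greedily into shares with values in $[t,3t/2]$.
However, the last share may be too small, and the number of shares need not be $n$.
We overcome both problems by varying $t$.

\begin{thm}\label{thm:threehalves}
If $G$ has a tour and the valuations are identical, then a $3/2$-EF allocation exists.
This applies in particular when $G$ is Hamiltonian or $4$-edge-connected.
\end{thm}

By Proposition~\ref{prop:lower} with $\lambda=3$, the factor is optimal for graphs with a tour.

For $t>0$, a \emph{$t$-frame} is a partition of the cake into some \emph{loose} shares of value exactly $t$ and one caterpillar, read linearly or cyclically, whose legs are worth at most $t/2$ each.
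Let $q$ be $n$ minus the number of loose shares.
For $q\ge1$, a \emph{cut sequence} is a nondecreasing sequence of admissible positions $x_0,\dots,x_q$.
In the linear case, we require $x_0=0$ and $x_q=L$.
In the cyclic case, we require $x_q=x_0+L$ and extend the sequence by $x_{j+q}=x_j+L$.
The frame is
\begin{itemize}
\item \emph{rich} if $q\le0$ or some cut sequence has all steps $x_{j+1}-x_j$ at least $t$, and
\item \emph{poor} if $q\ge1$ and some cut sequence has all steps at most $3t/2$.
\end{itemize}

\begin{lem}\label{lem:frame}
Every $t$-frame is rich or poor. If it is both, then a $3/2$-EF allocation exists.
\end{lem}

\begin{proof}
We may assume that $q\ge1$.
Every closed interval of positions of length $t/2$ contains an admissible position.
Starting from $x_0=0$, let $x_{j+1}$ be the first admissible position that is at least $\min\{x_j+t,L\}$.
All steps are at most $3t/2$.
If $x_q=L$, the frame is poor.
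Otherwise the first $q$ steps are at least $t$, and replacing $x_q$ by $L$ shows that the frame is rich.

Now let $x$ and $y$ be cut sequences witnessing that the frame is rich and poor, respectively.
By compactness, we may choose them to minimize $\sum_{j=1}^q|x_j-y_j|$.
Suppose that $x_{j+1}-x_j>3t/2$ for some $j$.
Then $q\ge2$, and either $x_{j+1}>y_{j+1}$ or $x_j<y_j$.
In the first case, pick an admissible $z\in[x_j+t,x_j+3t/2]$ and lower $x_{j+1}$ to $\max\{z,y_{j+1}\}$.
(In the linear case $j+1\ne q$, since $x_q=y_q$. In the cyclic case we also move the translates of $x_{j+1}$.)
All steps remain at least $t$ and the sum decreases, a contradiction.
The second case is symmetric.
Hence $x$ yields $q$ shares with values in $[t,3t/2]$, which together with the loose shares form a $3/2$-EF allocation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threehalves}]
A $4$-edge-connected graph has a tour by Lemma~\ref{lem:tours}, so only the first claim needs proof.
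Suppose that no $3/2$-EF allocation exists.
By Lemma~\ref{lem:frame}, each frame then has exactly one of the two types, rich or poor.
This has two consequences.
\begin{enumerate}[(i)]
\item If the spine is closed, then reading it cyclically gives the same type as reading it linearly from any starting point. Indeed, a linear cut sequence is also a cyclic one.
\item The type does not change when $t$, $L$, and the intervals of the legs vary continuously while $q$ stays fixed. Indeed, a cut sequence is described by finitely many positions in $[0,L]$ subject to closed conditions, so each type occurs on a closed set of parameters.
\end{enumerate}

Suppose that each chord $e$ is given an integer $j_e\ge0$ with $j_et\le\mu(e)\le(j_e+1)t$.
The corresponding \emph{standard frame} has the tour as its spine, read cyclically.
Each chord $e$ contributes $j_e$ loose shares from its middle, and its two ends are legs of equal value.

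Start with $t=1/(2n)$ and $j_e=\lfloor\mu(e)/t\rfloor$.
This standard frame is not poor, since $3nt/2<1$, so it is rich.
Increase $t$ continuously until some chord $e=[u,v]$ with $j_e\ge1$ satisfies $\mu(e)=j_et$.
By (ii), the frame is still rich.
We claim that the standard frame remains rich when $j_e$ is decreased by $1$.

This is immediate if $q<0$, so assume that $q\ge0$.
Read the tour linearly from $u$; by (i), the frame is rich.
Take the leg of $e$ at $u$, which has value $0$, together with the adjacent loose share, and make them an initial part of the spine.
The new frame has parameter $q+1$, and it is rich because the added part is worth $t$.
Next, slide the other loose shares of $e$ towards $u$, so that the initial part shrinks to value $t/2$ while the leg at $v$ grows to value $t/2$.
By (ii), the frame stays rich.
A cut sequence with all steps at least $t$ makes no cut inside the initial part.
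It therefore remains valid when this part is regarded as a leg at $u$ and the tour is read cyclically.
This proves the claim.

Repeating these two operations, we reach $j_e=0$ for all chords after finitely many decrements.
We can then increase $t$ beyond $1/n$ and obtain $n$ disjoint shares worth more than $1/n$ each, which is impossible.
\end{proof}

\subsection{\texorpdfstring{$(1+O(1/\lambda))$}{(1+O(1/lambda))}-EF}

Rescale the valuation so that $\mu(G)=n$.
We aim for shares of value $1\pm O(1/K)$ using only $O(K)$ tours.
A leg of value $\delta$ may force a cut to move by up to $\delta$, and this error can be spread over about $\delta K$ neighboring shares.
It would thus suffice to attach the troublesome legs far apart from each other.

Each tour offers a place to attach each leg, but these places may be crowded together.
When they are, we rewire the tour so that it runs through some of the legs, and short parts of the tour become legs instead.
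We treat the legs in rounds, from large to small.
Legs of value about $\delta$ will require only $O(\delta K)$ tours, so the total over all rounds is a geometric series.

Let $K\ge8$ be a power of two, and assume that $G$ is $16000K$-edge-connected.
The rounds are indexed by $\delta=1,\frac12,\frac14,\dots,\frac2K$.
In round $\delta$, we put
\[
D=2\delta K\qquad\text{and}\qquad s=460D,
\]
so that $D$ is an integer and $D\ge4$.
The round uses $s+1$ tours, and one more tour is used after the last round.
The total number $h$ of these tours is at most $1+461\cdot4K\le2000K$.

\medskip\noindent\textbf{Setup.}
Find $4h$ edge-disjoint spanning trees and list a least valuable one last.
Lemma~\ref{lem:tours} gives $2h$ tours of total value at least $n-n/(4h)\ge2n/3$.
Fix a vertex $r$, and concatenate the $h$ most valuable tours at $r$.
The resulting closed trail, the \emph{reserve}, is worth at least $n/3$.
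The other $h$ tours are the \emph{working tours}.

At the start of round $\delta$, the cake will be partitioned into the reserve, the unused working tours, and the following:
\begin{enumerate}[(I1)]
\item \emph{finished} shares with values in $[1,1+1/K]$;
\item a share $R$ of value less than $1$ that contains $r$;
\item a \emph{pool} of trails made of whole edges, each worth at most $\delta$ if $\delta<1$.
\end{enumerate}
Initially no share is finished, $R=\{r\}$, and each edge that lies on no tour is a trail in the pool.
In round $\delta$, a trail in the pool is \emph{long} if it is worth more than $\delta/2$.
The round removes all long trails in three phases.

\medskip\noindent\textbf{Phase 1: Rewire the tours.}
Take $s$ unused working tours, and process each such tour $H$ in turn.
\begin{enumerate}[(a)]
\item Cut $H$ into $\max\{1,\lceil2\mu(H)/\delta\rceil\}$ subtrails of equal value, called \emph{blocks}.
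For each vertex, fix one visit of $H$ to it and one block containing that visit.
An end of a long trail is regarded as lying at the visit, and in the block, fixed for its vertex.
\item Form a multigraph whose nodes are the blocks, in which each long trail is an edge (possibly a loop) joining the blocks of its ends.
Delete the edges of cycles, one cycle at a time, until a forest remains.
Let $X$ be the set of deleted trails, and remove them from the pool.
\item Every block contains an even number of ends of trails in $X$.
Order them along the block, breaking ties arbitrarily, and pair the first with the second, the third with the fourth, and so on.
The subtrail between two paired ends is an \emph{offcut}.
Move all offcuts that contain an edge to the pool; they are worth at most $\delta/2$, so they are not long.
The subtrails of $H$ between consecutive offcuts are \emph{arcs}.
Both offcuts and arcs may be single points.
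Joining each end of an arc to the corresponding end of a trail in $X$ produces closed trails that alternate between arcs and members of $X$.
If $X$ is empty, we regard $H$ as the only arc and the only closed trail.
\item Root each tree of the forest, and assign each of its edges to its child node.
Every remaining long trail $P$ thereby receives its own block, which contains an end of $P$.
If this end lies on an arc, we call that point of the arc a \emph{port} of $P$, with an empty \emph{link}.
Otherwise the end lies inside an offcut of the same block.
The port is then the end of the arc preceding the offcut, and the link is the part of the offcut from the port to the end of $P$.
\end{enumerate}
Finally, take one more working tour, starting at $r$.
Insert into it each closed trail produced above, as a contiguous detour from one of its vertices.
Call the resulting closed trail $W$.
We forget the ports of trails that are no longer in the pool.

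To \emph{attach} a long trail $P$ at one of its ports, remove $P$ from the pool, remove the link from its offcut, and join the two into a trail that ends at the port.
While this trail is worth more than $1$, cut a finished share of value $1$ from its far end.
What is left becomes a leg at the port.
If $\delta<1$, then $P$ and the link together are worth at most $3\delta/2$.
In all cases, therefore, the leg is worth at most $\min\{1,2\delta\}$.

\medskip\noindent\textbf{Phase 2: Attach legs away from the integers.}
Build a caterpillar with spine $W$, beginning with $R$ as a leg at $r$.
Call a position \emph{guarded} if it is within distance $4\delta$ of an integer.
Walk along $W$, visit the ports one at a time, and record the position on arrival at each.
If this position is not guarded and the port belongs to a trail that is still unattached, attach the trail there.
Let $L$ be the value of the resulting caterpillar.
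The \emph{index} of a port with position $x$ is $\lfloor x\rfloor$.

\medskip\noindent\textbf{Phase 3: Attach the other legs and cut.}
Choose one port for each unattached long trail so that
\begin{equation}\label{eq:spread}
\text{the chosen indices lie in $[D+1,\,L-D-1]$ and pairwise differ by at least $2D+1$.}
\end{equation}
Place cuts at the positions $1,2,\dots,\lfloor L\rfloor$ of the caterpillar from Phase~2.
Consider a chosen port with position $x$ and index $i$, and let $\ell$ be the value of the leg obtained by attaching its trail there.
Put $a=\ell(x-i)$ and $b=\ell(i+1-x)$.
For $j=0,\dots,D-1$, move the cut at $i-j$ forward by $a(1-j/D)$, and move the cut at $i+1+j$ backward by $b(1-j/D)$.
Add the leg to the share between $i+a$ and $i+1-b$.
Once all chosen ports are handled, the part after the last cut becomes the new $R$, and the other parts are finished.
(If there is no cut, the whole caterpillar becomes $R$.)

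\medskip\noindent\textbf{Completion.}
After the last round, form a caterpillar on the last working tour, starting at $r$.
Its first leg is $R$, and every trail in the pool is a leg attached at one of its ends.
As long as the remaining value is at least $1$, finish a share by cutting at the first admissible position that is at least $1$ beyond the previous cut (initially, beyond $0$).
Let $R$ be what remains.
Let $n_1$ be the total number of finished shares, and put $n_2=n-n_1$.
If $n_2=1$, the last share is the union of $R$ and the reserve.
Otherwise, extend $R$ along the reserve to a share of value $1$, and cut the rest of the reserve into $n_2-1$ subtrails of equal value.

\medskip
This algorithm matches the order of the bound in Proposition~\ref{prop:lower}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, given a $\lambda$-edge-connected graph $G$ and $n$ agents with identical valuations, a $(1+C/\lambda)$-EF allocation can be computed in time polynomial in $n$ and the size of $G$.
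\end{thm}

Our proof gives $C=320000$, which we have not tried to optimize.
We show in turn that the ports are spread out, that the choice in Phase~3 is possible, and that each round maintains (I1)--(I3).

\begin{lem}\label{lem:ports}
After Phase~1, every long trail in the pool has $s$ ports on $W$, and nonempty links of different ports lie in different offcuts.
Moreover, a subtrail of $W$ of value $y$ contains at most $4y/\delta+4$ ports.
\end{lem}

\begin{proof}
Phase~1 creates no long trails, and a long trail that stays in the pool receives one port from each of the $s$ tours.
Each block provides at most one port, whose link lies in an offcut of that block.
This proves the first sentence.

Consider one of the $s$ tours, $H$.
If it has only one block, then the forest has no edges and $H$ provides no ports.
Otherwise every block is worth more than $\delta/4$.
A subtrail of $H$ contains all but at most two of the blocks that it meets.
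Hence a portion of an arc of value $w$ contains at most $4w/\delta+2$ ports.

Let $Z$ be a closed trail produced from $H$.
We claim that a subtrail of $Z$ of value $y$ contains at most $4y/\delta+2$ ports, and that $Z$ itself contains at most $4\mu(Z)/\delta$.
If $X$ is empty, the first bound was just shown, and the second follows by counting blocks.
Otherwise, suppose that the subtrail contains $k$ entire members of $X$.
All its ports lie on at most $k+1$ portions of arcs, of total value $w$, say.
Members of $X$ are long, so $k\delta/2\le y-w$.
The number of ports is therefore at most
\[
\frac{4w}{\delta}+2(k+1)\le\frac{4y}{\delta}+2.
\]
The whole of $Z$ has equally many arcs and members of $X$, so for $Z$ the same computation holds without the final term $2$.

A subtrail of $W$ meets at most two of the inserted closed trails without containing them.
Adding up the bounds completes the proof.
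\end{proof}

\begin{lem}\label{lem:choice}
Ports satisfying \eqref{eq:spread} exist and can be found in polynomial time.
\end{lem}

\begin{proof}
Consider only the ports of trails that are unattached after Phase~2.
All of them have guarded positions.
The guarded positions in $[i,i+1)$ are covered by two intervals of length $4\delta$.
The ports in one such interval lie on a subtrail of $W$ of value at most $4\delta$, so there are at most $20$ of them by Lemma~\ref{lem:ports}.
Thus at most $40$ ports have any given index.

Put $M=2D+1$.
Discard the ports whose index is outside $[D+1,L-D-1]$.
There are at most $2D+2$ such indices, so every unattached trail keeps at least
\[
460D-40(2D+2)\ge160M
\]
ports, where we used $D\ge4$.

Group the indices into \emph{windows} $[2Mj,2Mj+2M)$ for integers $j$.
A window contains at most $80M$ ports, so the ports of any $k$ trails meet at least $2k$ windows.
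By Hall's theorem, we can select two ports for every trail so that no window contains two selected ports.

Next, consider the \emph{shifted windows} $[2Mj+M,2Mj+3M)$.
Each meets two windows and so contains at most two selected ports.
The selected ports of any $k$ trails therefore meet at least $k$ shifted windows.
By Hall's theorem again, we can keep one selected port per trail so that no shifted window contains two kept ports.
Two indices that differ by less than $M$ lie in a common window or a common shifted window, so \eqref{eq:spread} holds.
Both selections are bipartite matching computations.
\end{proof}

\begin{lem}\label{lem:round}
If (I1)--(I3) hold before round $\delta$, then they hold after it with $\delta/2$ in place of $\delta$.
\end{lem}

\begin{proof}
A leg attached at a port in Phase~2 starts at distance more than $4\delta$ from every integer, and is worth at most $2\delta$.
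The leg $R$ ends before position $1$.
Hence every position in $[1,L]$ within distance $2\delta$ of an integer is admissible.

A chosen port of index $i$ affects only the cuts strictly between $i-D$ and $i+1+D$.
By \eqref{eq:spread}, these ranges lie in $[1,L]$ and have disjoint interiors.
Since $a,b\le\ell\le2\delta$, all moved cuts are admissible.
Since $\ell\le1$, we have $i+a\le x\le i+1-b$.
Thus the share between $i+a$ and $i+1-b$ contains the port, provided that a cut with the same position as the port is placed on the appropriate side of it.
Together with its new leg, this share is connected and has value $1-a-b+\ell=1$.
The $D$ shares before it have value $1+a/D$, and the $D$ shares after it have value $1+b/D$.
Both values are at most $1+2\delta/D=1+1/K$.
All other shares finished in the round have value $1$, which proves (I1).

The new $R$ contains the end of $W$, which is $r$, and has value $L-\lfloor L\rfloor<1$.
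This proves (I2).
Every long trail has been inserted into $W$ or attached to it.
The trails added to the pool are offcuts, possibly with an initial link removed.
They run between vertices and are worth at most $\delta/2$, which proves (I3).
Finally, every part of the $s+1$ tours lies in $W$ or in an offcut, so the cake remains partitioned as described.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C=320000$.
If $\lambda<128000$, then $1+C/\lambda>3$, and we use the polynomial-time algorithm of \citet{YuenSu24} that finds a $(2+\epsilon)$-EF allocation for identical valuations, with $\epsilon=1$.
Otherwise, let $K$ be the largest power of two with $16000K\le\lambda$, so that $K\ge8$ and $K>\lambda/32000$, and run the algorithm above.

By Lemma~\ref{lem:round}, every trail in the pool is worth at most $1/K$ after the last round.
The shares cut from the last working tour thus have values in $[1,1+1/K]$, and the final $R$ again contains $r$ and is worth less than $1$.

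Let $y\ge n/3$ be the total value of $R$ and the reserve.
The $n_1$ finished shares have total value $n-y$, so $n_1\le n-y\le(1+1/K)n_1$.
The first inequality gives $n_2\ge y\ge n/3$; in particular, $n_2\ge1$ and $n_1\le2n_2$.
The second then gives
\[
0\le n_2-y\le\frac{n_1}{K}\le\frac{2n_2}{K}.
\]
If $n_2=1$, the last share has value $y\in[1-2/K,1]$.
If $n_2\ge2$, then $y\ge n_2(1-2/K)\ge1$, so $R$ can be extended to value $1$.
Each of the other $n_2-1$ shares has value
\[
\frac{y-1}{n_2-1}=1-\frac{n_2-y}{n_2-1}\in\Bigl[1-\frac4K,\,1\Bigr].
\]
We have partitioned the cake into exactly $n$ shares with values in $[1-4/K,1+1/K]$.
The envy factor is at most
\[
\frac{K+1}{K-4}\le1+\frac{10}{K}\le1+\frac{C}{\lambda}.
\]

As for the running time, there are $O(K)$ tours with $O(nK)$ blocks each, and $K\le\lambda\le m$.
The pool never contains more than $m$ trails, and at most $n$ shares are finished.
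Hence all steps take polynomially many operations and queries.
\end{proof}

\section{Conclusion and Future Work}

We have examined how edge connectivity affects the fair division of a graphical cake among arbitrarily many agents.
With identical valuations, the optimal envy factor tends to $1$ at the rate $\Theta(1/\lambda)$.
With arbitrary valuations, the proportionality factor still tends to $1$, while the worst-case envy factor never drops below $2$.

Several gaps remain.
For identical valuations, we do not know the exact factor for any $\lambda\ge2$.
The bound $1+1/(2\lfloor\lambda/2\rfloor)$ of Proposition~\ref{prop:lower} may be the answer, and a first step would be to extend Theorem~\ref{thm:threehalves} to all bridgeless graphs.
For arbitrary valuations, we have proved only a lower bound on envy, and it would be interesting to know whether a factor of exactly $2$ is attainable on graphs with a tour.
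Finally, Theorem~\ref{thm:prop} leaves open whether $(1+O(1/\lambda))$-proportionality can be guaranteed when there are fewer than $\lambda\ln\lambda$ agents.

\begin{thebibliography}{99}

\bibitem[Bei and Suksompong(2021)]{BeiSu21}
X.~Bei and W.~Suksompong.
Dividing a graphical cake.
In \emph{Proceedings of AAAI}, 2021. Theorem numbers refer to arXiv:1910.14129.

\bibitem[Bei et~al.(2026)]{BeiHuSu26}
X.~Bei, H.~Hummel, and W.~Suksompong.
Ordinal maximin guarantees in graphical cake cutting.
arXiv:2612.14111, 2026.

\bibitem[Botler et~al.(2017)]{BotlerMoOsWa17}
F.~Botler, G.~O. Mota, M.~T.~I. Oshiro, and Y.~Wakabayashi.
Decomposing highly edge-connected graphs into paths of any given length.
\emph{Journal of Combinatorial Theory, Series B}, 122, 2017.

\bibitem[Chekuri et~al.(2010)]{ChekuriVoZe10}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
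In \emph{Proceedings of FOCS}, 2010.

\bibitem[Dubins and Spanier(1961)]{DubinsSp61}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly.
\emph{American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem[Edmonds(1965)]{Edmonds65}
J.~Edmonds.
Lehman's switching game and a theorem of Tutte and Nash-Williams.
\emph{Journal of Research of the National Bureau of Standards}, 69B:73--77, 1965.

\bibitem[Elkind et~al.(2021)]{ElkindSeSu21}
E.~Elkind, E.~Segal-Halevi, and W.~Suksompong.
Graphical cake cutting via maximin share.
In \emph{Proceedings of IJCAI}, 2021.

\bibitem[Gy\H{o}ri(1978)]{Gyori78}
E.~Gy\H{o}ri.
On division of graphs to connected subgraphs.
In \emph{Combinatorics (Keszthely, 1976)}. North-Holland, 1978.

\bibitem[Harary(1962)]{Harary62}
F.~Harary.
The maximum connectivity of a graph.
\emph{Proceedings of the National Academy of Sciences}, 48(7):1142--1146, 1962.

\bibitem[Harary and Nash-Williams(1965)]{HararyNa65}
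F.~Harary and C.~St.~J.~A. Nash-Williams.
On Eulerian and Hamiltonian graphs and line graphs.
\emph{Canadian Mathematical Bulletin}, 8(6):701--709, 1965.

\bibitem[Igarashi and Zwicker(2024)]{IgarashiZw24}
A.~Igarashi and W.~S. Zwicker.
Fair division of graphs and of tangled cakes.
\emph{Mathematical Programming}, 203, 2024.

\bibitem[Jaeger(1979)]{Jaeger79}
F.~Jaeger.
A note on sub-Eulerian graphs.
\emph{Journal of Graph Theory}, 3(1):91--93, 1979.

\bibitem[J\"unger et~al.(1985)]{JungerRePu85}
M.~J\"unger, G.~Reinelt, and W.~R. Pulleyblank.
On partitioning the edges of graphs into connected subgraphs.
\emph{Journal of Graph Theory}, 9(4):539--549, 1985.

\bibitem[Lov\'asz(1977)]{Lovasz77}
L.~Lov\'asz.
A homology theory for spanning trees of a graph.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 30:241--251, 1977.

\bibitem[Nash-Williams(1961)]{NashWilliams61}
C.~St.~J.~A. Nash-Williams.
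Edge-disjoint spanning trees of finite graphs.
\emph{Journal of the London Mathematical Society}, 36:445--450, 1961.

\bibitem[Robertson and Webb(1998)]{RobertsonWe98}
J.~Robertson and W.~Webb.
\emph{Cake-Cutting Algorithms: Be Fair if You Can}.
A K Peters, 1998.

\bibitem[Segal-Halevi(2021)]{SegalHalevi21}
E.~Segal-Halevi.
Fair multi-cake cutting.
\emph{Discrete Applied Mathematics}, 291:15--35, 2021.

\bibitem[Stromquist(1980)]{Stromquist80}
W.~Stromquist.
How to cut a cake fairly.
\emph{American Mathematical Monthly}, 87(8):640--644, 1980.

\bibitem[Tutte(1961)]{Tutte61}
W.~T. Tutte.
On the problem of decomposing a graph into $n$ connected factors.
\emph{Journal of the London Mathematical Society}, 36:221--230, 1961.

\bibitem[Yuen and Suksompong(2024)]{YuenSu24}
S.~M. Yuen and W.~Suksompong.
Approximate envy-freeness in graphical cake cutting.
\emph{Discrete Applied Mathematics}, 2024. arXiv:2304.11659.

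\end{thebibliography}

\end{document}
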